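# How large can the error of classical scaling be on a metric space?

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical multidimensional scaling (cMDS) takes the squared distances $D$ between $n$ points and returns points in $\mathbb R^r$ with squared distances $D_{\rm cmds}$. Sonthalia, Van Buskirk, Raichel and Gilbert proved that $\|D-D_{\rm cmds}\|_F^2=C_1+C_2^2+C_3$. Their first two terms depend only on eigenvalues, and they argued heuristically that the third is of minor importance.

We determine how large this sum can be when the input is a metric. The worst relative error $\|D-D_{\rm cmds}\|_F^2/\|D\|_F^2$ is $\Theta(\sqrt{nr})$ for all $1\le r<n$, and it equals $(1+o(1))\sqrt{nr}/(16\sqrt2)$ when $r=o(n)$. In the latter regime the entire leading term comes from $C_3$.

We also find the worst case for metrics of intrinsic dimension $d$. For $r\ge2$, its order is $\sqrt n$ if $d<4$, $\sqrt{n\log r}$ if $d=4$, and $\sqrt n\,r^{1/2-2/d}$ if $d>4$. Finally, we give tree metrics on which the relative error tends to zero for $r=1$ and to infinity for every $r\geq 2$.

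## 1 Introduction

The cMDS algorithm of Torgerson [11] is designed for Euclidean distances, but it is routinely applied to other metrics, such as shortest paths in a graph. It fits inner products, so it gives no direct guarantee about distances. We study its SSTRESS error in dimension $r$,
$$\mathrm{err}_r:=\|D-D_{\rm cmds}\|_F^2 .$$
The natural unit for this error is $\|D\|_F^2$, the cost of mapping all points to one location.

For Euclidean input, cMDS is an orthogonal projection, so $\mathrm{err}_r\le\|D\|_F^2$. For arbitrary dissimilarities, one bad entry can affect many distances, as Cayton and Dasgupta [4] observed. For instance, if $D_{12}=D_{21}=1$ and all other entries vanish, then $\mathrm{err}_1=\frac{n-2}{8}\|D\|_F^2$. We ask where metrics lie between these extremes, and how the answer depends on $r$.

Tsang and Pereira [12] showed that using more dimensions can increase the error. The main theorem of Sonthalia et al. [10], which is the closest earlier work, is the identity
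$$\mathrm{err}_r=C_1+C_2^2+C_3. \tag{1}$$
The terms are recalled in Section 2. Only $C_3$ involves eigenvectors. In [10] it is estimated by treating the eigenvectors as random, and the growth of the error is attributed to $C_2^2$. Deng et al. [5] extended (1) to indefinite embeddings and optimized the eigenvalue terms. They noted that $C_3\ge0$ and that it is sometimes substantial in experiments. See [13] for a recent survey.

For metric inputs, Lim and Mémoli [7] bounded the distortion in terms of the negative eigenvalues when all positive eigenvalues are kept. Their computation for Paley graphs gives relative error of order $n$ at $r=(n-1)/2$. Limits of cMDS on metric measure spaces are studied in [6, 7, 8]. To our knowledge, the only upper bound on the relative error previously available for all metrics was the $O(n)$ bound implied by (1), which does not use the triangle inequality.

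**Contributions.** We strengthen (1) with sharp bounds on the size of its right side.

1. We give an eigenvector-free bound on (1) for every metric. It yields the worst-case relative error $\Theta(\sqrt{nr})$, with the exact constant $1/(16\sqrt2)$ when $r=o(n)$ (Theorem 1).
2. We determine the order of the worst case in every intrinsic dimension $d\geq 1$. It grows with $r$ exactly when $d\ge4$ (Theorem 2).
3. We show that $C_3$ can exceed $C_1+C_2^2$ by a factor of order $n$ on a tree with three leaves. The correction Lower + cMDS of [10] does not remove this error (Proposition 2).

These are worst-case statements. They do not conflict with the behavior reported on the data sets of [10].

## 2 Preliminaries and Background

**cMDS algorithm.** Let $\rho$ be a metric on $[n]=\{1,\dots,n\}$ with $n\ge4$, and let $D_{ij}=\rho(i,j)^2$. Put $V=I-\mathbf 1\mathbf 1^T/n$ and $B=-VDV/2$. Let $\mu_1\ge\dots\ge\mu_{n-1}$ be the eigenvalues of $B$ on $\mathbf 1^\perp$, with orthonormal eigenvectors $u_k$. For $1\le r\le n-1$, cMDS returns points with Gram matrix
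$$B_r=\sum_{k\le r}\max(\mu_k,0)\,u_ku_k^T .$$
Our bounds hold however ties between eigenvalues are broken.

**The three terms.** For a symmetric matrix $G$, let $\mathrm{EDM}(G)_{ij}=G_{ii}+G_{jj}-2G_{ij}$. Then $-\frac12V\,\mathrm{EDM}(G)\,V=VGV$, $D=\mathrm{EDM}(B)$ and $D_{\rm cmds}=\mathrm{EDM}(B_r)$. If $G\mathbf 1=0$, expanding the square gives
$$\|\mathrm{EDM}(G)\|_F^2=4\|G\|_F^2+2n\|\operatorname{diag}G\|_2^2+2(\operatorname{Tr}G)^2. \tag{2}$$
Applied to $R=B-B_r$, this is (1), with
$$C_1=4\|R\|_F^2,\qquad C_2=2\operatorname{Tr}R,\qquad C_3=2n\|\operatorname{diag}R\|_2^2-2(\operatorname{Tr}R)^2 .$$

**Intrinsic dimension.** We use the homogeneity condition of Assouad [1].

**Definition 1.** The *aspect ratio* $\alpha(Y)$ of a set of at least two points is its largest distance divided by its smallest. A metric is *$(d,K)$-homogeneous* if $|Y|\le K\alpha(Y)^d$ for every such set $Y$.

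For example, subsets of a $d$-dimensional normed space are $(d,3^d)$-homogeneous.

**Definition 2.** $\Gamma(n,r)$ is the supremum of $\mathrm{err}_r/\|D\|_F^2$ over all metrics on $[n]$. The supremum over $(d,K)$-homogeneous metrics is $\Gamma_{d,K}(n,r)$.

**Matrix notation.** For symmetric $A$, let $|A|=(A^2)^{1/2}$ and $A_+=(|A|+A)/2$. The submatrix with rows $Y$ and columns $Z$ is $A_{YZ}$. The Ky Fan norm $\|A\|_{(r)}$ is the sum of the $r$ largest singular values. It is monotone on positive semidefinite matrices. Weyl's majorant theorem [2, Theorem II.3.6] says that the $r$ largest moduli of the eigenvalues of a square matrix $A$ sum to at most $\|A\|_{(r)}$.

The letters $c,C$ without subscripts denote positive constants. They are absolute, except in statements about homogeneous metrics, where they may depend on $d$ and $K$.

## 3 Theoretical Results

We write $h=\|\operatorname{diag}B_r\|_2$ and $\delta=(r/n)^{1/8}$.

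**Theorem 1.** *Let $n\ge4$ and $1\le r\le n-1$.*

*(a) Every metric on $[n]$ satisfies $C_1+C_2^2\le(r+1)\|D\|_F^2$. Moreover, there is a set $P$ of $r$ points, with complement $Q$, such that*
$$C_1+C_2^2+C_3\le\sqrt{nr}\,\Big(\tfrac18\|D_{PQ}\|_F\|D_{QQ}\|_F+C\delta\|D\|_F^2\Big).$$

*(b) We have $c\sqrt{nr}\le\Gamma(n,r)\le C\sqrt{nr}$, and*
$$\Gamma(n,r)=\frac{\sqrt{nr}}{16\sqrt2}\Big(1+O\big((r/n)^{1/8}\big)\Big).$$

When $r=o(n)$, the eigenvalue terms are therefore of lower order than the worst-case error. Part (a) also constrains the extremal inputs. In any asymptotically extremal sequence, the rows and columns of some $r$ points carry a fraction $\frac12+o(1)$ of $\|D\|_F^2$.

The proof begins by reducing the problem to the diagonal of $B_r$. All proofs are in the appendix.

**Lemma 1.** *Let $D$ be symmetric and entrywise nonnegative, with zero diagonal. Then $4\|B\|_F^2\le\|D\|_F^2$, $C_1+C_2^2\le(r+1)\|D\|_F^2$, and*
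$$\sqrt{\mathrm{err}_r}\ge\sqrt{2n}\,h-\|D\|_F,\qquad \mathrm{err}_r\le2nh^2+(r+2)\|D\|_F^2,\qquad \mathrm{err}_r\le4nh^2+2\|D\|_F^2 .$$

A *weight matrix* is a matrix $W=\operatorname{diag}(w)$ with $w\ge0$ and $\|w\|_2=1$. Some weight matrix satisfies $h=\operatorname{Tr}(WB_r)$. The next lemma will bound such traces using only $r$ columns.

**Lemma 2.** *For a weight matrix $W$ and a symmetric matrix $A$,*
$$\big\|W^{1/2}|A|W^{1/2}\big\|_{(r)}\le\|WA\|_{(r)}\le\max_{|Y|=r}\Big(\sum_{i\in Y}\|Ae_i\|_2^2\Big)^{1/2}.$$

**Normalization for the upper bounds.** Scale $\rho$ so that $\|D\|_F=n$. By averaging, there is a point $o$ whose distances $a_i=\rho(o,i)$ satisfy $\sum_i a_i^4\le n$. Relabel the points so that $a_1\ge\dots\ge a_n$. Put $P=[r]$, $Q=[n]\setminus P$ and $b_i=1+a_i$. Then
$$\|a\|_p\le n^{1/p},\qquad\|b\|_p\le2n^{1/p}\qquad(p=1,2,4). \tag{3}$$
Let $G_{ij}=\frac12(a_i^2+a_j^2-D_{ij})$ be Schoenberg's matrix [9] at $o$, so that $B=VGV$. Let $f_i(j)=\rho(i,j)-a_i$. Each $f_i$ is 1-Lipschitz and satisfies $|f_i(j)|\le a_j$.

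**Lemma 3.** *Under this normalization, $|G_{ij}|\le a_ia_j$, $|B_{ij}|\le b_ib_j$, $\|G\mathbf 1/n\|_2\le\sqrt n$, and*
$$\|Be_i+a_iVf_i\|_2\le2\sqrt n .$$

Thus the column of a distant point is close to a multiple of a centered Lipschitz function. The following inequality controls Lipschitz functions in directions where $B$ is not large. It is the source of the exact constant.

**Lemma 4.** *If $f$ is 1-Lipschitz and $g\perp\mathbf 1$ is supported on a set $Y$, then*
$$\langle f,g\rangle^2\le\tfrac14\|D_{YY}\|_F\|g\|_2^2+\tfrac12g^TBg .$$

**Lemma 5.** *Under the normalization, let $r\le n/2$ and $A=\sum_{\mu_k\le\delta n}\mu_ku_ku_k^T$. For every $i$,*
$$\|Ae_i\|_2\le\gamma a_i+2\sqrt n,\qquad\text{where }\gamma^2=\tfrac14\|D_{QQ}\|_F+37\delta n .$$

Eigenvalues above $\delta n$ contribute little to $h$. For the others, we write $A_+=(|A|+A)/2$. The term $A$ contributes little by Lemma 3, and Lemmas 2 and 5 bound the contribution of $|A|$.

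The metrics that attain Theorem 1 have large intrinsic dimension. The second theorem shows what is gained when this dimension is bounded. Put $\Sigma_d(r)=\sum_{k=1}^rk^{-4/d}$.

**Theorem 2.** *For every real $d\ge1$ there is a constant $K_d$ such that, for $K\ge K_d$, $n\ge4$ and $2\le r\le n-1$,*
$$\Gamma_{d,K}(n,r)=\Theta\Big(\sqrt{n\,\Sigma_d(r)}\Big)=\begin{cases}\Theta(\sqrt n),&d<4,\\ \Theta(\sqrt{n\log r}),&d=4,\\ \Theta(\sqrt n\;r^{1/2-2/d}),&d>4.\end{cases}$$
*The constants depend only on $d$ and $K$. The upper bound $C\sqrt{n\Sigma_d(r)}$ holds for every $K\geq 2$, and also for $r=1$.*

For the upper bound we cut $G$ into blocks. One index is grouped by its position in the ordering of the $a_i$, and the other by its distance from $o$. On each block we use the classical method of bounding singular values by piecewise constant approximation (see [3]).

**Lemma 6.** *Let $\rho$ be $(d,K)$-homogeneous with $d\ge3$. Suppose that $a_i\le s$ on $Y$ and $a_j\le t$ on $Z$, where $0<t\le2s$. For all diagonal matrices $W_1,W_2$ of the appropriate sizes,*
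$$\|W_1G_{YZ}W_2\|_{(r)}\le Cst\,\|W_1\|_F\|W_2\|_F\,\min(r,|Y|)^{1/2-1/d}.$$

## 4 Extremal Metrics

Each example consists of a Euclidean core and some outliers. The distance from an outlier varies over the core in a direction that the Gram matrix of the core almost annihilates. This creates one large positive and one large negative eigenvalue, whose contributions to the outlier's squared norm nearly cancel. Since cMDS keeps only the positive one, it places the outlier much too far away.

The first example has a simplex as its core.

**Proposition 1.** *If $n\ge32r$, some metric on $[n]$ satisfies*
$$2nh^2\ge\frac{\sqrt{nr}}{16\sqrt2}\,(1-C\delta^2)\,\|D\|_F^2 .$$

The other two examples rely on the following estimate.

**Lemma 7.** *Let $D$ be as in Lemma 1. Suppose that a unit vector $g\perp\mathbf 1$ satisfies $Dg\in\beta e_i+\mathbb R\mathbf 1$ with $\beta>0$. Then $(B_+)_{ii}\ge\beta/8-\|D\|_F/(4n)$.*

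A *tripod* is a union of three segments joined at a common endpoint, with the path metric. It is $(1,6)$-homogeneous, since each leg contains at most $\alpha(Y)+1$ points of a set $Y$.

**Proposition 2.** *There is a constant $L_0$ such that, whenever $L_0\le L\le n^{1/4}$, some $n$ distinct points of a tripod satisfy*
$$\frac{\mathrm{err}_1}{\|D\|_F^2}\le\frac{CL^4}{n},\qquad\text{and for all }r\ge2,\qquad\frac{C_1+C_2^2}{\|D\|_F^2}\le\frac{CL^2}{n},\qquad\frac{\mathrm{err}_r}{\|D\|_F^2}\ge cL^2 .$$
*The bounds on $\mathrm{err}_1$ and $\mathrm{err}_r$ also hold for the output of Lower + cMDS [10].*

With $L=n^{1/8}$, the relative error is $O(n^{-1/2})$ on the line and $\Omega(n^{1/4})$ in the plane. The eigenvalue terms account for only $O(n^{-3/4})$ of the latter.

The last example has a box as its core, with outliers at many scales.

**Proposition 3.** *For every $d\ge4$ there is a constant $K_d$ such that, for all sufficiently large $n$ and all $3\le r\le n-1$, some $(d,K_d)$-homogeneous metric on $[n]$ satisfies $\mathrm{err}_r\ge c\sqrt{n\Sigma_d(r)}\,\|D\|_F^2$.*

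We have not determined the leading constant of $\Gamma(n,r)$ when $r$ is proportional to $n$, or the leading constants in Theorem 2.

## References

[1] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] M. Sh. Birman and M. Z. Solomyak. Estimates of singular numbers of integral operators. *Russian Math. Surveys* 32, 1977.

[4] L. Cayton and S. Dasgupta. Robust Euclidean embedding. *ICML*, 2006.

[5] C. Deng, J. Gao, K. Lu, F. Luo, H. Sun and C. Xin. Neuc-MDS: Non-Euclidean multidimensional scaling through bilinear forms. *NeurIPS*, 2024. arXiv:2411.10889.

[6] A. Kroshnin, E. Stepanov and D. Trevisan. Infinite multidimensional scaling for metric measure spaces. *ESAIM: COCV* 28, article 58, 2022.

[7] S. Lim and F. Mémoli. Classical multidimensional scaling on metric measure spaces. arXiv:2201.09385.

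[8] T. Ma and E. Stepanov. On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces. *Information and Inference* 14, iaae038, 2025.

[9] I. J. Schoenberg. Remarks to Maurice Fréchet's article. *Ann. of Math.* 36, 1935.

[10] R. Sonthalia, G. Van Buskirk, B. Raichel and A. C. Gilbert. How can classical multidimensional scaling go wrong? *NeurIPS*, 2021. arXiv:2110.11430.

[11] W. S. Torgerson. Multidimensional scaling: I. Theory and method. *Psychometrika* 17, 1952.

[12] J. Tsang and R. Pereira. Taking all positive eigenvectors is suboptimal in classical multidimensional scaling. arXiv:1402.2703.

[13] Y. Zeng, A. G. Zhang, H. Chen and Q. Sun. Classical multidimensional scaling with noisy data. arXiv:2612.26802.

## A Proofs

### Proof of Theorem 1

**(a)** The first claim is part of Lemma 1. If $r>n/2$, then $h^2\le\|B\|_F^2\le\|D\|_F^2/4$, so Lemma 1 gives $\mathrm{err}_r\le Cn\|D\|_F^2$. This proves the second claim in that range.

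Now assume $r\le n/2$ and normalize as in Section 3. Choose a weight matrix with $h=\operatorname{Tr}(WB_r)$. Let $A$ be as in Lemma 5, and let $H=B-A\succeq0$. Let $X$ be the sum of the terms of $B_r$ with $\mu_k\le\delta n$. Then $B_r\preceq H+X$.

Since $H\preceq B^2/(\delta n)$, Lemma 3 and (3) give $H_{ii}\le4b_i^2/\delta$. Also $\sum_iw_ib_i^2\le\|b\|_4^2\le4\sqrt n$. Hence
$$\operatorname{Tr}(WH)\le16\sqrt n/\delta .$$

The matrix $X$ has rank at most $r$, and $0\preceq X\preceq A_+\preceq\frac12(|A|+B)$. Therefore
$$\operatorname{Tr}(WX)=\|W^{1/2}XW^{1/2}\|_{(r)}\le\tfrac12\big\|W^{1/2}|A|W^{1/2}\big\|_{(r)}+\tfrac12\sqrt r\,\|W^{1/2}BW^{1/2}\|_F .$$
By Lemmas 2 and 5, the first norm on the right is at most $\gamma\|a_P\|_2+2\sqrt{rn}$, where $a_P$ is the restriction of $a$ to $P$. By Lemma 3, the second is at most $\sum_iw_ib_i^2\le4\sqrt n$. Since $\sqrt n\le\sqrt{rn}=\delta^2n^{3/4}r^{1/4}$, we obtain
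$$h\le\tfrac12\gamma\|a_P\|_2+19\,\delta\,n^{3/4}r^{1/4}. \tag{4}$$

Apply Minkowski's inequality in $\ell_4(P\times Q)$ to $a_i\le\rho(i,j)+a_j$. This gives
$$(n-r)^{1/4}\|a_P\|_4\le\|D_{PQ}\|_F^{1/2}+(rn)^{1/4}=\|D_{PQ}\|_F^{1/2}+\delta^2\sqrt n .$$
As $\|D_{PQ}\|_F\le n$, it follows that
$$\|a_P\|_2^2\le\sqrt r\,\|a_P\|_4^2\le\sqrt{r/n}\,\big(\|D_{PQ}\|_F+C\delta n\big).$$
Square (4), using $\gamma\|a_P\|_2\le Cn^{3/4}r^{1/4}$ for the cross term:
$$2nh^2\le\sqrt{nr}\,\Big(\tfrac18\|D_{PQ}\|_F\|D_{QQ}\|_F+C\delta n^2\Big).$$
Lemma 1 and the inequality $r+2\le3\delta\sqrt{nr}$ complete the proof of (a).

**(b)** The upper bounds follow from (a) and
$$\|D\|_F^2\ge2\|D_{PQ}\|_F^2+\|D_{QQ}\|_F^2\ge2\sqrt2\,\|D_{PQ}\|_F\|D_{QQ}\|_F .$$
For $n\ge32r$, Proposition 1, Lemma 1 and $(nr)^{-1/4}\le\delta^2$ give
$$\Gamma(n,r)\ge\frac{\sqrt{nr}}{16\sqrt2}(1-C\delta^2).$$
For $n<32r$ this inequality is trivial once $C$ is large. This proves the asymptotic formula. It also proves $\Gamma(n,r)\ge c\sqrt{nr}$ for $r\le\varepsilon n$, where $\varepsilon$ is a small absolute constant.

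If $r>\varepsilon n$ and $n$ is large, use the metric of Proposition 1 for the dimension $\lfloor\varepsilon n\rfloor$. Since $h$ is nondecreasing in $r$, Lemma 1 gives $\Gamma(n,r)\ge cn$.

Finitely many pairs $(n,r)$ remain. For these, take $n$ points of a tripod that include its center and its three leaves. This metric is not Euclidean, so its error is positive. ∎

### Proof of Lemma 1

With respect to $\mathbf 1^\perp\oplus\mathbb R\mathbf 1$, the diagonal blocks of $D$ are $-2B$ and $\mathbf 1^TD\mathbf 1/n=2\operatorname{Tr}B$. Hence $4\|B\|_F^2+4(\operatorname{Tr}B)^2\le\|D\|_F^2$. Cauchy–Schwarz gives
$$C_2^2=4(\operatorname{Tr}B-\operatorname{Tr}B_r)^2\le4(r+1)\big((\operatorname{Tr}B)^2+\|B_r\|_F^2\big).$$
Adding $C_1=4\|B\|_F^2-4\|B_r\|_F^2$ proves the bound on $C_1+C_2^2$.

By (2),
$$2nh^2\le\|D_{\rm cmds}\|_F^2\le\|D\|_F^2+2nh^2+2(\operatorname{Tr}B_r)^2 .$$
The lower bound on $\mathrm{err}_r$ follows from the triangle inequality. Both $D$ and $D_{\rm cmds}$ have nonnegative entries, so $\mathrm{err}_r\le\|D\|_F^2+\|D_{\rm cmds}\|_F^2$. The two upper bounds now follow from $(\operatorname{Tr}B_r)^2\le r\|D\|_F^2/4$ and $(\operatorname{Tr}B_r)^2\le nh^2$, respectively. ∎

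### Proof of Lemma 2

The positive semidefinite matrix $W^{1/2}|A|W^{1/2}$ has the same eigenvalues as $W|A|$, which has the same singular values as $WA$. Weyl's majorant theorem gives the first inequality.

By the singular value decomposition, $\|WA\|_{(r)}=\operatorname{Tr}(Z^TWA)$ for a partial isometry $Z$ of rank $r$. Its rows $z_i$ satisfy $\|z_i\|_2\le1$ and $\sum_i\|z_i\|_2^2=r$. Thus
$$\|WA\|_{(r)}\le\sum_iw_i\|Ae_i\|_2\|z_i\|_2\le\Big(\sum_i\|Ae_i\|_2^2\|z_i\|_2^2\Big)^{1/2}.$$
The last sum is at most the sum of the $r$ largest values of $\|Ae_i\|_2^2$. ∎

### Proof of Lemma 3

The triangle inequality gives $(a_i-a_j)^2\le D_{ij}\le(a_i+a_j)^2$, so $|G_{ij}|\le a_ia_j$. The mean of $a$ is at most 1. Hence $|(VGV)_{ij}|\le(a_i+1)(a_j+1)$ and $\|G\mathbf 1/n\|_2\le\|a\|_2\le\sqrt n$. Next,
$$G_{ij}=-a_if_i(j)+\tfrac12\big(a_j^2-f_i(j)^2\big).$$
The last term lies in $[0,a_j^2/2]$, so $\|Ge_i+a_if_i\|_2\le\sqrt n/2$. Finally, $Be_i=V(Ge_i-G\mathbf 1/n)$. ∎

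### Proof of Lemma 4

Assume $g\ne0$, and split it into its positive and negative parts, $g=g^+-g^-$. Both parts have the same sum $s>0$, and
$$s\langle f,g\rangle=\sum_{j,k}g_j^+g_k^-\big(f(j)-f(k)\big).$$
The weights $g_j^+g_k^-$ sum to $s^2$. Put $p=g^++g^-$. Cauchy–Schwarz and the Lipschitz condition give
$$\langle f,g\rangle^2\le\sum_{j,k}g_j^+g_k^-D_{jk}=\tfrac14\big(p^TDp-g^TDg\big).$$
Now $p^TDp\le\|D_{YY}\|_F\|g\|_2^2$ and $g^TDg=-2g^TBg$. ∎

### Proof of Lemma 5

Let $E\subseteq\mathbf 1^\perp$ be the span of the $u_k$ with $\mu_k\le\delta n$. Then $Ae_i$ is the projection of $Be_i$ onto $E$. By Lemma 3, it suffices to prove $|\langle f_i,g\rangle|\le\gamma$ for every unit vector $g\in E$. Such a vector satisfies $g^TBg\le\delta n$.

Let $g'$ be the orthogonal projection of $g$ onto the vectors supported on $Q$ with sum zero. The difference $z=g-g'$ agrees with $g$ on $P$. On $Q$ it equals the constant $-\sum_{j\in P}g_j/(n-r)$, whose modulus is at most $2\sqrt r/n$. By (3),
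$$\sum_jb_j|z_j|\le r^{1/4}\|b\|_4+4\sqrt r\le6\delta^2\sqrt n,\qquad\sum_jb_j|g_j+g_j'|\le4\sqrt n .$$
Since $|f_i(j)|\le b_j$ and $|B_{jk}|\le b_jb_k$, both
$$\langle f_i,g\rangle^2-\langle f_i,g'\rangle^2=\langle f_i,z\rangle\langle f_i,g+g'\rangle\quad\text{and}\quad g^TBg-g'^TBg'=z^TB(g+g')$$
have modulus at most $24\delta^2n$. Applying Lemma 4 to $g'$ gives
$$\langle f_i,g\rangle^2\le\tfrac14\|D_{QQ}\|_F+\tfrac12\delta n+36\delta^2n\le\gamma^2 .\qquad∎$$

### Proof of Theorem 2

**Upper bound.** If $d<3$, a $(d,K)$-homogeneous metric is also $(3,K)$-homogeneous, and $1\le\Sigma_d(r)\le\Sigma_3(r)\le C$. We may therefore assume $d\ge3$.

Normalize as in Section 3, and choose a weight matrix with $h=\operatorname{Tr}(WB_r)$. The matrix $B_r$ is $B$ times an orthogonal projection of rank at most $r$. By Lemma 3,
$$h\le\|WB\|_{(r)}\le\|WVG\|_{(r)}\le\|WG\|_{(r)}+\sqrt n . \tag{5}$$

For integers $0\le m\le\log_2n$ and $l\ge0$, define
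$$Y_m=[n]\cap[2^m,2^{m+1}),\qquad s_m=b_{2^m},\qquad Z_l=\{j:2^l\le b_j<2^{l+1}\}.$$
Since $b$ is nonincreasing, (3) gives
$$\sum_m2^ms_m^4\le32n,\qquad|Z_l|\le16^{1-l}n. \tag{6}$$
Classify each pair $(i,j)$ by the set $Y_m$ that contains $\min(i,j)$. This partitions $[n]^2$ into the blocks
$$Y_m\times\big(Z_l\cap[2^m,n]\big)\qquad\text{and}\qquad\big(Z_l\cap[2^{m+1},n]\big)\times Y_m .$$
A nonempty block has $2^l\le s_m$. Lemma 6 therefore applies to it, or to its transpose, with $s=s_m$ and $t=2^{l+1}$.

Put $\psi_m=\min(r,2^m)^{1/2-1/d}$ and $\omega_m=\|w_{Y_m}\|_2$. For fixed $m$, the blocks of the first kind contribute to $\|WG\|_{(r)}$ at most
$$Cs_m\psi_m\omega_m\sum_l2^l|Z_l|^{1/2}\le C\sqrt n\,s_m\psi_m\omega_m .$$
By (6), $s_m\le C(n/2^m)^{1/4}$. Hence the blocks of the second kind contribute at most
$$Cs_m\psi_m2^{m/2}\sum_{l:\,2^l\le s_m}2^l\le C\sqrt n\,s_m\psi_m(2^m/n)^{1/4}.$$
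The sequence $\omega_m'=\omega_m+(2^m/n)^{1/4}$ has bounded $\ell_2$ norm. Hölder's inequality with exponents $2,4,4$, together with (6), gives
$$\|WG\|_{(r)}\le C\sqrt n\sum_m\omega_m'\,(2^{m/4}s_m)\,(2^{-m/4}\psi_m)\le Cn^{3/4}\Big(\sum_m2^{-m}\psi_m^4\Big)^{1/4}.$$
Moreover,
$$\sum_m2^{-m}\psi_m^4\le\sum_{2^m\le r}2^{m(1-4/d)}+2r^{1-4/d}\le C\Sigma_d(r).$$
By (5) and Lemma 1, $\mathrm{err}_r\le4nh^2+2n^2\le Cn^2\sqrt{n\Sigma_d(r)}$.

**Lower bound.** Take $K_d\ge6$, and first let $n$ be large. If $d<4$ or $r=2$, then $\Sigma_d(r)\le C$, and Proposition 2 with $L=n^{1/4}$ applies. Otherwise, use Proposition 3. For the finitely many remaining $n$, use a non-Euclidean subset of a tripod, as in Theorem 1. ∎

### Proof of Lemma 6

For $i\in Y$ and $j,j'\in Z$, the triangle inequality gives
$$|G_{ij}-G_{ij'}|\le\tfrac12\big(a_j+a_{j'}+\rho(i,j)+\rho(i,j')\big)\rho(j,j')\le5s\,\rho(j,j').$$
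Let $k\ge K$ be an integer, and put $\varepsilon=2t(K/k)^{1/d}$. Since $Z$ has diameter at most $2t$, a maximal $\varepsilon$-separated subset of $Z$ has at most $k$ points. Replace each column of $G_{YZ}$ by the column of a nearest point of this subset. The result has rank at most $k$, and its entrywise error is at most $Cst(k+1)^{-1/d}$. For $0\le k<K$, the zero matrix achieves such a bound, because $|G_{ij}|\le st$.

By the Eckart–Young theorem, the singular values $\sigma_j$ of $W_1G_{YZ}W_2$ satisfy
$$\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}\le Cst\,\|W_1\|_F\|W_2\|_F\,(k+1)^{-1/d}.$$
Taking $k=\lfloor j/2\rfloor$ gives $\sigma_j\le Cst\,\|W_1\|_F\|W_2\|_F\,j^{-1/2-1/d}$. Sum over $j\le\min(r,|Y|)$, using $d\ge3$. ∎

### Proof of Proposition 1

Put $m=n-r$ and $L=(n/(2r))^{1/4}\ge2$. Let $q$ be a power of two with $r<q\le2r$. Take $r$ nonconstant rows of the Sylvester Hadamard matrix of order $q$. Repeat their columns $\lfloor m/q\rfloor$ times and pad with zero columns. This gives $F\in\{0,\pm1\}^{r\times m}$ with $F\mathbf 1=0$ and $FF^T=m'I$, where $m'\ge n-3r$. Let $D=\mathrm{EDM}(G)$, where now
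$$G=\begin{pmatrix}(L^2-\frac14)I_r&-\frac L2F\\-\frac L2F^T&\frac12I_m\end{pmatrix}.$$

The first $r$ points have mutual distance $\sqrt{2L^2-1/2}$, and the last $m$ have mutual distance 1. Both numbers lie in $[1,2L-1]$. Distances between the two groups equal $(L^2+\frac14+LF_{ij})^{1/2}$, and so lie in $[L-\frac12,L+\frac12]$. All triangle inequalities follow. Also,
$$\|D\|_F^2\le n^2+2rn(L+\tfrac12)^4+4r^2L^4\le2n^2(1+C\delta^2). \tag{7}$$

Choose an orthonormal basis $p_1,\dots,p_r$ of $\mathbb R^r$ with $p_r=\mathbf 1/\sqrt r$. Put $\theta_k=1$ for $k<r$, and $\theta_r=\sqrt{m/n}$. The vectors
$$v_k=(p_k,0)\ \ (k<r),\qquad v_r=\Big(\theta_rp_r,\,-\sqrt{\tfrac r{nm}}\,\mathbf 1\Big),\qquad v_k'=\Big(0,\,-\frac{F^Tp_k}{\sqrt{m'}}\Big)\ \ (k\le r)$$
are orthonormal and lie in $\mathbf 1^\perp$. Any vector of $\mathbf 1^\perp$ orthogonal to all of them has the form $(0,y)$ with $Fy=0$.

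The quadratic forms of $B$ and $G$ agree on $\mathbf 1^\perp$. On that space, $B-\frac12I$ is therefore the direct sum of a zero block and the blocks
$$\begin{pmatrix}(L^2-\frac34)\theta_k^2&\beta_k\\ \beta_k&0\end{pmatrix}\ \text{ in the bases }(v_k,v_k'),\qquad\beta_k=\tfrac12\theta_kL\sqrt{m'} .$$
Each such block has exactly one positive eigenvalue. That eigenvalue is at least $\beta_k$, and its unit eigenvector has squared first coordinate at least $\frac12$. These are the $r$ eigenvectors selected by cMDS. Consequently,
$$\sqrt r\,h\ge\sum_{i\le r}(B_r)_{ii}\ge\sum_{k\le r}\tfrac12\beta_k\theta_k^2\ge\tfrac r4L\sqrt{m'}\,(m/n)^{3/2}.$$
Thus
$$2nh^2\ge\frac{n^2rL^2}{8}\Big(1-\frac{Cr}n\Big)=\frac{n^2\sqrt{nr}}{8\sqrt2}\Big(1-\frac{Cr}n\Big).$$
Comparing with (7) proves the claim. ∎

### Proof of Lemma 7

We have $Bg=-\frac\beta2Ve_i$. Cauchy–Schwarz in an eigenbasis of $B$ gives
$$(e_i^TBg)^2\le|B|_{ii}\;g^T|B|g\le|B|_{ii}\,\|Bg\|_2 .$$
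Hence $|B|_{ii}\ge\frac\beta2(1-1/n)^{3/2}\ge\beta/4$. Since $D$ has nonnegative entries and zero diagonal,
$$B_{ii}\ge-\frac{\mathbf 1^TD\mathbf 1}{2n^2}\ge-\frac{\|D\|_F}{2n}.$$
Average the two inequalities. ∎

### Proof of Proposition 2

We first allow points to coincide. Let $q=\lfloor(n-1)/4\rfloor$. Give the points $j\ge2$ positions $y_j$ on the segment $[-1,1]$, with $q$ points at each endpoint and the rest at 0. Attach a leg of length $L$ at 0, and place point 1 at its end. Thus $\rho(1,j)=L+|y_j|$ and $\|D\|_F=\Theta(n)$.

Set $y_1=0$. Then $D=\mathrm{EDM}(yy^T+E)$, where $E_{11}=L^2$, $E_{1j}=E_{j1}=-L|y_j|$ for $j\geq 2$, and all other entries of $E$ vanish. Since $y\perp\mathbf 1$ and $Ey=0$, the summands of $B=yy^T+VEV$ have orthogonal ranges.

The matrix $E$ has one positive and one negative eigenvalue, and $\|E\|_F^2\le2L^2n$. So the eigenvalues of $B$ are $2q$, $\beta_+$, $-\beta_-$ and zeros, where $0\le\beta_\pm\le L\sqrt{2n}<2q$ if $L_0$ is large. Moreover,
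$$\beta_+-\beta_-=\operatorname{Tr}(VEV)=L^2-\frac{L^2-4Lq}{n}\in(0,2L^2].$$

It follows that $B_1=yy^T$. Only the distances from point 1 are then changed, and $\mathrm{err}_1\le CnL^4$. For $r\ge2$ we have $B_r=B_+$, so $C_1+C_2^2=8\beta_-^2\le16L^2n$.

Let $g$ equal $(4q)^{-1/2}$ on the $2q$ points at $\pm1$, equal $-(4q)^{-1/2}$ on $2q$ of the points at 0, and vanish elsewhere. Then
$$Dg=2L\sqrt q\,e_1+\sqrt q\,\mathbf 1 .$$
Lemma 7 gives $(B_+)_{11}\ge cL\sqrt n$. If $L_0$ is large, Lemma 1 gives $\mathrm{err}_r\ge cL^2n^2$ for $r\ge2$.

In our notation, Lower + cMDS [10, Section 3] returns the Gram matrix $\sum_k\nu_ku_ku_k^T$, where $\nu$ minimizes
$$\sum_k(\nu_k-\mu_k)^2+\Big(\sum_k(\nu_k-\mu_k)\Big)^2$$
subject to $\nu\ge0$ and $\nu_k=0$ for $k>r$. The optimality conditions are $\nu_k=\max(\mu_k-\tau,0)$ for $k\le r$, with $\tau=\sum_k(\nu_k-\mu_k)$.

For $r=1$ they give $\tau=-(\beta_+-\beta_-)/2$. The cMDS output is multiplied by $1+O(L^2/n)$, and the error remains $O(nL^4)$. For $r\ge2$ they give $\tau=\beta_-/3$. The Gram matrix then dominates $\frac23B_+$, so (2) and the triangle inequality again give error at least $cL^2n^2$.

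Finally, move coincident points slightly apart along the legs. The two positive eigenvalues of $B$ are simple, and all other eigenvectors receive coefficient zero under both algorithms. Both outputs are therefore continuous at this input, and the estimates persist. ∎

### Proof of Proposition 3

In this proof, constants depend only on $d$.

**Parameters.** Put $\varepsilon_t=2^{-t/d}$ and $\Delta=(\sum_{t\ge1}\varepsilon_t^2)^{1/2}>1$. Let $N=\sqrt n$ if $d=4$. If $d>4$, let $N=\kappa n$ for a small constant $\kappa$. Let $T\ge2$ be the largest integer with $2^T\le\min(r+1,N)$, and put
$$\Sigma=\sum_{t=2}^T2^t\varepsilon_t^4,\qquad L_t=(n/\Sigma)^{1/4}\varepsilon_t .$$
Since $r<n$, we have $\Sigma\ge c\Sigma_d(r)$. If $d=4$, then $L_T^4\ge\sqrt n/\log_2n$. If $d>4$, summing a geometric series gives $L_T^4\ge(1-2^{4/d-1})/\kappa$. By taking $\kappa$ small and $n$ large, we may assume that $L_T\ge\Delta+1$ and $2^T\le n/4$.

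**Construction.** For $U\subseteq[T]$, let $z_U=\sum_{t\in U}\varepsilon_te_t$. These are the vertices of a Euclidean box of diameter at most $\Delta$. Let $\chi_S(U)=(-1)^{|S\cap U|}$ be the Walsh characters.

Take one outlier for each $S\subseteq[T]$ with $|S|\ge2$, and call $\max S$ its level. There are $2^T-T-1$ outliers, of which $2^{t-1}-1$ have level $t$. The remaining points form the core. Place $q$ of them at each vertex of the box, with $q$ as large as possible, and place any leftover points at $z_\emptyset$. Then $q2^T\ge n/2$. We separate coincident points at the end.

The core carries its Euclidean distances. For outliers $S,S'$ of levels $t,t'$, define
$$\rho(S,z_U)=L_t+\tfrac12\varepsilon_t\chi_S(U),\qquad\rho(S,S')=|L_t-L_{t'}|+\|z_S-z_{S'}\|_2+\mathbf 1_{t\ne t'} .$$

**Triangle inequalities.** These are clear within the core and within the set of outliers.

For one outlier and two core points, $|\rho(S,z_U)-\rho(S,z_{U'})|$ is 0 or $\varepsilon_t$. In the second case, $U$ and $U'$ differ in a coordinate at most $t$, so $\|z_U-z_{U'}\|_2\ge\varepsilon_t$. The sum of the two distances from $S$ is at least $2L_T-1\ge\Delta$.

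For two outliers and one core point, $|\rho(S,z_U)-\rho(S',z_U)|$ is at most $|L_t-L_{t'}|+1$ if $t\ne t'$. If $t=t'$, it is at most $\varepsilon_t\le\|z_S-z_{S'}\|_2$. The sum of the two distances is at least $|L_t-L_{t'}|+2L_T-1\ge\rho(S,S')$.

**Homogeneity.** Let $Y$ have largest distance $R$ and smallest distance $\eta>0$. Divide the space into layers: the core has height 0, and the outliers of level $t$ have height $L_t$. Within a layer, distances are those of the box.

If two vertices first differ in coordinate $t$, their distance lies in $[\varepsilon_t,\Delta\varepsilon_{t-1}]$. Among the points of $Y$ in one layer, at most $d\log_2(R/\eta)+C$ coordinates can therefore occur as first differences, and these coordinates distinguish the points. We may also replace $R$ by $\min(R,\Delta)$ here. So each layer contains at most
$$C\max\{1,\min(R,\Delta)/\eta\}^d$$
points of $Y$.

The positive heights form a geometric progression and exceed 1. Hence the distance between points in different layers is within constant factors of the larger height. Every layer meeting $Y$, except the lowest, thus has height in $[c\max(\eta,1),CR]$. The number of layers meeting $Y$ is at most
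$$C+C\log^+\!\big(R/\max(\eta,1)\big),$$
where $\log^+=\max(\log,0)$. Multiplying the last two bounds gives $|Y|\le C(R/\eta)^d$, both when $\eta\ge1$ and when $\eta<1$.

**The error.** First,
$$\|D\|_F^2\le Cn^2+Cn\sum_{t=2}^T2^tL_t^4\le Cn^2 .$$
Consider the vectors of $\mathbf 1^\perp$ that are supported on the core and orthogonal to its $T$ coordinate functions. The quadratic form of $B$ vanishes on this subspace, whose codimension in $\mathbf 1^\perp$ is at most $2^T-1\le r$. So $B$ has at most $r$ positive eigenvalues, and $B_r=B_+$.

For an outlier $S$ of level $t$, let $g_S$ equal $\chi_S(U)/\sqrt{q2^T}$ on the $q$ points first placed at $z_U$, and zero elsewhere. It is a unit vector orthogonal to $\mathbf 1$.

As a function of $U$, the squared distance from a core point to $z_U$ is a combination of characters of degree at most one. The squared distance from an outlier $S'$ of level $t'$ is a constant plus $L_{t'}\varepsilon_{t'}\chi_{S'}(U)$. Orthogonality of the characters gives
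$$Dg_S=\beta_Se_S,\qquad\beta_S=L_t\varepsilon_t\sqrt{q2^T}\ge L_t\varepsilon_t\sqrt{n/2}\ge n^{1/4}.$$
For large $n$, Lemma 7 gives $(B_r)_{SS}\ge\beta_S/16$. Therefore
$$h^2\ge cn\sum_{t=2}^T2^tL_t^2\varepsilon_t^2=cn\sqrt{n\Sigma}.$$
Lemma 1 now yields $\mathrm{err}_r\ge c\sqrt{n\Sigma_d(r)}\,\|D\|_F^2$.

**Separating coincident points.** Replace $\rho(i,j)$ by the metric $\rho(i,j)+\zeta|i-j|$, and let $\zeta\to0$. The positive part of a matrix is continuous, and the original $B$ has at most $r$ positive eigenvalues. The cMDS Gram matrix therefore converges to $B_+$, and the error bound persists.

It remains to check homogeneity for each of the finitely many sets $Y$. If no two points of $Y$ originally coincided, its aspect ratio converges to the original one. If all of them coincided, its aspect ratio is at least $|Y|-1$. In every other case its aspect ratio tends to infinity. Hence, for small $\zeta$, the metric is $(d,K_d)$-homogeneous with $K_d$ depending only on $d$. ∎
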